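# Implicit regularization with a near-optimal number of measurements in factored gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many measurements over-parameterized gradient descent needs to recover a rank-$r$ positive semi-definite (PSD) matrix in $\mathbb{R}^{n\times n}$. Nuclear norm minimization needs $O(rn)$ Gaussian measurements. Known guarantees for unregularized gradient descent on a full-size factorization $UU^\top$ need $r^2n$ times a power of the condition number. We remove both losses, up to logarithms. From an orthogonal or Gaussian initialization with $U_0U_0^\top$ of size $\alpha$, we show that $O(rn\log^4(1/\alpha))$ measurements suffice, whatever the spectrum of the target. With noise, early stopping attains the minimax error up to logarithms. Without noise, in the under-determined regime and for small $\alpha$, the iterates converge to an interpolant within $O(n\alpha)$ of the target.

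## 1 Introduction

A model with more parameters than observations can fit its data in many ways, and the training algorithm decides which fit is returned. We study whether this implicit choice uses data as efficiently as an explicit regularizer.

Matrix sensing is a standard test case. One observes $m$ linear measurements of a rank-$r$ PSD matrix $X^\star$, and runs gradient descent on a square factor $U$ from a small initialization. Gunasekar et al. [1] observed that $UU^\top$ behaves like the minimum nuclear norm solution. Li, Ma and Zhang [2] proved that it approaches $X^\star$, and Stöger and Soltanolkotabi [3] sharpened and extended their result. For Gaussian measurements, these theorems require $m\gtrsim r^2n\,\mathrm{poly}(\kappa)$, where $\kappa$ is the condition number of $X^\star$. This exceeds the ambient dimension once $r\gtrsim\sqrt n$ or $\kappa$ is large. The nuclear norm requires only $m\gtrsim rn$ [4, 5].

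Stöger and Zhu [6] obtained $m\gtrsim\kappa^2rn$ when the factor has exactly $r$ columns and is initialized spectrally. They left open whether linear dependence on $r$ survives over-parameterization, and whether the dependence on $\kappa$ is needed.

We answer both questions for full-size factors, up to logarithms: *plain factored gradient descent reaches error $\epsilon\|X^\star\|$ from $O(rn\log^4(n/\epsilon))$ Gaussian measurements, for every condition number and without knowing the rank.* The main new ingredient is a stability bound for the underlying Riccati equation. Although the iterates grow by a factor $1/\alpha$, perturbations of the gradient are amplified only by $\log^2(1/\alpha)$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The norm
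$$\|Z\|_{(r)}=\Big(\sum_{j\le r}\sigma_j(Z)^2\Big)^{1/2}$$
satisfies $\|AZB\|_{(r)}\le\|A\|\,\|Z\|_{(r)}\|B\|$. For symmetric $Z$, it is the maximum of $\langle Y,Z\rangle$ over symmetric $Y$ of rank at most $r$ with $\|Y\|_F\le1$. The positive constants $c,C$ may change between occurrences. They depend only on the parameter $\beta$ of Definition 1.

### 1.1 Related work

**Small initialization.** Later analyses cover incremental learning [7], preconditioning [8] and asymmetric targets [9]. Their Gaussian sample bounds remain quadratic in $r$. For general measurements, gradient flow need not minimize the nuclear norm [10]. Martin, Biroli and Bach [11] study ranks proportional to $n$, using non-rigorous mean-field methods for the sensing dynamics.

**Linear sample complexity by other means.** Order $rn$ measurements suffice for rank-projected gradient descent [12], for noise-injected descent at the correct rank [13], and for mirror descent [14]. These results change the algorithm or supply the rank. Our decoupling argument uses the virtual sequences of [6]. The new difficulty is to keep those sequences close through every growth phase, at every scale of the spectrum.

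**Uniqueness from positivity.** For certain sensing maps, $X^\star$ is the only PSD matrix that fits the data [15, 16]. This does not explain our result. For Gaussian maps with $m\le cn^2$, the kernel contains a nonzero PSD matrix with high probability [17], so the set of PSD interpolants is unbounded.

## 2 Logistic growth and thresholding: the scalar analog

Consider gradient flow on $\frac14\|UU^\top-X^\star\|_F^2$, started at $UU^\top=\alpha I$. Each eigenvalue $\sigma$ of $X^\star$ is then learned separately, by $\dot x=2(\sigma-x)x$. The solution is
$$x(t)=\frac{\alpha e^{2\sigma t}}{1+\alpha\lambda_t(\sigma)},\qquad \lambda_t(\sigma):=2\int_0^te^{2\sigma s}\,ds.\tag{1}$$
At time $T$, the equation $\alpha\lambda_T(\rho)=1$ defines a threshold $\rho\lesssim\log(1/\alpha)/T$. Eigenvalues well above $\rho$ have been learned, and those well below it have not emerged. The spectral error is therefore $O(\rho)$, whatever the condition number.

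With finitely many measurements, the gradient at $X$ is $X-X^\star+N$ for an error matrix $N$. A restricted isometry constant $\delta\approx\sqrt{rn/m}$ gives only $\|N\|\lesssim\delta\sqrt r\,\|X-X^\star\|$. The factor $\sqrt r$ is the source of the $r^2n$ bounds.

We will remove this factor along the trajectory. Then $\|N\|$ decays like $1/t$, and its time integral is logarithmic even if the smallest eigenvalue takes very long to emerge. This removes the powers of $\kappa$ as well.

## 3 Factored gradient descent for Gaussian matrix sensing

Let $X^\star\succeq0$ have rank $r\ge1$ and $\|X^\star\|\le1$. On symmetric matrices, define $\mathcal A(X)_\ell=\langle A_\ell,X\rangle$ for $\ell\le m$. The $A_\ell$ are the symmetric parts of independent matrices with i.i.d. $\mathcal N(0,1/m)$ entries. We observe $b=\mathcal A(X^\star)+\varepsilon$ and run
$$U_{i+1}=U_i-\eta G_iU_i,\qquad G_i=\mathcal A^*(\mathcal A(X_i)-b),\qquad X_i=U_iU_i^\top.\tag{2}$$
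This is gradient descent on $\frac14|\mathcal A(UU^\top)-b|^2$. We treat $X^\star$, $U_0\in\mathbb R^{n\times k}$ and $\varepsilon$ as fixed. They may be random if they are jointly independent of $\mathcal A$.

**Definition 1.** The initialization is *$(\alpha,\beta)$-flat* if:

1. $\|X_0\|\le\beta\alpha$;
2. $v^\top X_0v\ge\alpha|v|^2$ for all $v$ in the range of $X^\star$;
3. at most $n/100$ eigenvalues of $X_0$ are smaller than $\alpha$.

The scaled orthogonal initialization of [2] is flat with $\beta=1$. Suppose instead that $U_0$ has i.i.d. $\mathcal N(0,a^2/k)$ entries, with $k\ge n\ge2r$. Then it is flat with $\alpha=ca^2$ and an absolute $\beta$, with probability $1-Ce^{-cn}$. To see this, apply the Gaussian singular value bounds recalled below to $U_0$, to its projection on the range of $X^\star$, and to its first $\lceil0.99n\rceil$ rows.

Throughout, put
$$L=\log(1/\alpha),\qquad\tau_i=1+i\eta,\qquad\zeta=|\varepsilon|\sqrt{n/m}.$$

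**Theorem 1.** *Let the initialization be $(\alpha,\beta)$-flat, and suppose*
$$e^{-n}\le\alpha\le c/n,\qquad e^{-n}\le\eta\le c/L^2,\qquad m\ge CrnL^4.\tag{3}$$
*With probability at least $1-Ce^{-n}$, every $i$ with $\tau_i\le c/(n\alpha+L\zeta)$ satisfies*
$$\|X_i-X^\star\|\le\frac{CL}{\tau_i},\qquad\|X_i-X^\star\|_F\le\frac{C\sqrt r\,L}{\tau_i},\qquad\sigma_{r+1}(X_i)\le4\beta\alpha.$$

No lower bound on $\sigma_r(X^\star)$ appears. Without noise, the error at the end of this window is $O(\sqrt r\,nL\alpha)$. Taking $\alpha$ polynomially small in $\epsilon/n$ gives the claim of the introduction. If $n\alpha\le\zeta\le c/L$, the error is $O(L^2|\varepsilon|\sqrt{rn/m})$. For Gaussian noise, this is the minimax rate [5] up to the factor $L^2$.

**Theorem 2.** *Let $\varepsilon=0$ and $\mu=\sigma_r(X^\star)$. Let the initialization be $(\alpha,\beta)$-flat. Suppose that (3) holds, with suitable constants, and that*
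$$m\le cn^2,\qquad\alpha\le c\mu/(nL).$$
*With probability at least $1-Ce^{-cn}$, the sequence $U_i$ converges, its limit satisfies $\mathcal A(U_\infty U_\infty^\top)=b$, and*
$$\|X_i-X^\star\|_F\le Cn\alpha\qquad\text{for all }i\ge CL/(\eta\mu).$$

We prove Theorem 1 in this section and Theorem 2 in the next.

**Stability of the perturbed flow.** We begin with a deterministic statement about
$$\dot X=(X^\star+E-X)X+X(X^\star+E-X),\qquad X(0)=X_0.\tag{4}$$
Here $X_0$ is flat, $E(t)$ is symmetric and piecewise continuous, and $X(t)\succeq0$. In all proofs below, $C$ does not depend on the small parameter $\theta$.

**Lemma 1.** *There is $\theta_0=\theta_0(\beta)>0$ with the following property. Suppose that $\alpha(1+T)\le\theta\le\theta_0$, and that $\|E(t)\|\le\theta/(L(1+t))$ for $t<T$. Then:*

*(a) $\|X(T)\|\le2$ and $\|X(T)-X^\star\|\le CL/(1+T)$.*

*(b) $\sigma_{r+1}(X(T))\le4\beta\alpha$ and $\sigma_{2r+1}(X(T)-X_0)\le C\theta\alpha$.*

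*(c) If $(\widetilde X,\widetilde E)$ satisfies the same hypotheses with the same $X_0$, then*
$$(1+T)\|X(T)-\widetilde X(T)\|_{(r)}\le CL^2\sup_{t<T}\,(1+t)\|E(t)-\widetilde E(t)\|_{(r)}.$$

The proof uses the classical linearization of Riccati equations [18]. It integrates some modes forward and others backward, as in the theory of dichotomies [19]. We split the modes at the threshold $\rho$ of Section 2, which requires no spectral gap.

*Proof.* Take $\theta_0\le\min(1/7,1/\beta)$, so that $L\ge1$ and $\|X_0\|\le1$. Since $1+T\le1/\alpha$, we have $\int_0^T\|E\|\le\theta$. The top eigenvalue $x$ of $X$ satisfies $\dot x\le2x(2-x)$ almost everywhere, so $\|X(t)\|\le2$.

*Step 1: linearization.* Write $\Sigma=X^\star$ and $M=\Sigma+E$. Given $v\in\mathbb R^n$, solve $\dot p=(2X-M)p$ with $p(T)=v$, and put $z=Xp$. Then
$$\dot z=Mz,\qquad\dot p=-Mp+2z,\qquad z(0)=X_0p(0),\qquad z(T)=X(T)v.\tag{5}$$
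In particular, $\frac{d}{dt}(p^\top z)=2|z|^2\ge0$.

Define matrices by $p(t)=P(t)v$ and $z(t)=Z(t)v$. The matrix $\widetilde P^\top Z-\widetilde Z^\top P$ vanishes at time $0$. Differentiating it and integrating over $[0,T]$ gives
$$X(T)-\widetilde X(T)=\int_0^T\Big[\widetilde P^\top(E-\widetilde E)Z+\widetilde Z^\top(E-\widetilde E)P\Big]dt.\tag{6}$$

*Step 2: proof of (b).* Restrict $v$ by $\Sigma z(T)=0$, a condition of codimension at most $r$. Then
$$z(t)=z(T)-\int_t^Te^{-\Sigma(s-t)}Ez\,ds,$$
so $|z(t)-z(T)|\le2\theta|z(T)|$. Consequently,
$$|z(T)|^2\le4|z(0)|^2\le4\beta\alpha\,p(0)^\top z(0)\le4\beta\alpha\,v^\top z(T).$$
Thus $|X(T)v|\le4\beta\alpha|v|$ on this subspace, which proves the first claim.

Now also impose $\Sigma p(0)=0$, for a total codimension of at most $2r$. Then
$$p(t)=p(0)+\int_0^te^{-\Sigma(t-s)}(2z-Ep)\,ds.$$
Since $|z|\le8\beta\alpha|v|$, $\alpha T\le\theta$ and $p(T)=v$, this gives $\sup_t|p(t)-p(0)|\le C\theta|v|$. The second claim follows from
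$$|(X(T)-X_0)v|\le|z(T)-z(0)|+|X_0(p(0)-v)|\le C\theta\alpha|v|.$$

*Step 3: the weights.* If $T\le1$, then $\|P\|,\|Z\|\le C$ by Grönwall's inequality. Part (c) follows from (6), and (a) is immediate.

Assume $T\ge1$, and define $\rho$ by $\alpha\lambda_T(\rho)=1$. We have $\lambda_T(1/T)<7T\le1/\alpha$, and $\lambda_T(\rho)\ge e^{\rho T}$ by Jensen's inequality. Hence $1\le\rho T\le L$. Put
$$\omega(t)=e^{\rho(T-t)},\qquad\varphi(t)=\rho+\frac1{1+T-t}.$$
Then
$$\int_0^T\frac{\varphi(t)}{1+t}\,dt=\Big(\rho+\frac2{T+2}\Big)\log(1+T)\le3\rho L.\tag{7}$$
For $\sigma\ge\rho$ and $d\ge T$,
$$\lambda_t(\sigma)\le\frac{e^{2\sigma t}}\sigma,\qquad\lambda_T(\sigma)\ge\frac{e^{2\sigma T}}{2\sigma},\qquad\sigma e^{-\sigma d}\le\rho e^{-\rho d}.\tag{8}$$
In particular, $\rho\le\alpha e^{2\rho T}\le2\rho$. Also, $xe^{-xd}\le1/(1+d)$ for $x\in[0,1]$ and $d\ge0$. Taking $x=\sigma-\rho$ gives
$$\sigma e^{-\sigma(T-t)}\le\varphi(t)/\omega(t)\qquad(\rho\le\sigma\le1).\tag{9}$$

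Fix $|v|=1$. Let $K<\infty$ be the least number such that, on $[0,T]$,
$$|p(t)|\le K\omega(t),\qquad|z(t)|\le K\varphi(t)/\omega(t).\tag{10}$$
We will show $K\le C$. Set $f=Ez$, $h=-Ep$ and
$$S=1+\int_0^T\frac{|h|}\omega+\frac1\rho\int_0^T\omega|f|.$$
By (7), $S\le1+4\theta K$. It therefore suffices to prove $K\le CS$ and take $\theta_0$ small.

*Step 4: the values at time zero.* Let $\Lambda_t=\lambda_t(\Sigma)$. Variation of constants in (5) gives
$$\begin{aligned}z(t)&=e^{\Sigma t}z(0)+\int_0^te^{\Sigma(t-s)}f\,ds,\\ e^{\Sigma t}p(t)&=p(0)+\Lambda_tz(0)+\int_0^te^{\Sigma s}h\,ds+\int_0^t(\Lambda_t-\Lambda_s)e^{-\Sigma s}f\,ds.\end{aligned}\tag{11}$$
Put $x=p(0)$, $y=z(0)/\alpha$ and $\Gamma=\alpha\Lambda_T$. At $t=T$, we obtain
$$x+\Gamma y=q:=e^{\Sigma T}v-\int_0^Te^{\Sigma s}h\,ds-\int_0^T(\Lambda_T-\Lambda_s)e^{-\Sigma s}f\,ds.$$

Subscripts $-$ and $+$ denote projections on the eigenspaces of $\Sigma$ with $\sigma\le\rho$ and $\sigma>\rho$. For $0\le\sigma\le\rho$,
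$$e^{\sigma s}\le\frac{e^{\rho T}}{\omega(s)},\qquad(\lambda_T(\sigma)-\lambda_s(\sigma))e^{-\sigma s}=2\int_s^Te^{\sigma(2t-s)}dt\le\frac{e^{\rho T}\omega(s)}\rho.$$
For $\sigma>\rho$, (8) gives
$$\frac{e^{\sigma s}}{\alpha\lambda_T(\sigma)}\le\frac{2e^{2\rho T}}\rho\,\sigma e^{-\sigma(2T-s)}\le\frac{2e^{\rho T}}{\omega(s)},\qquad\frac{e^{-\sigma s}}\alpha\le\frac{e^{\rho T}\omega(s)}\rho.$$
Hence $|q_-|$ and $|\Gamma^{-1}q_+|$ are both at most $a:=2e^{\rho T}S$.

On the minus space $\Gamma\preceq I$, so $|x_-|\le a+|y|$. The plus space lies in the range of $X^\star$. Flatness and $y=X_0x/\alpha$ therefore give $|x_+|\le|y|+\beta|x_-|$.

Now substitute $y_+=\Gamma^{-1}(q_+-x_+)$ and $x_-=q_--\Gamma y_-$ in $x^\top y$. Since $X_0\succeq0$ and $\Gamma\succ0$,
$$|y|^2/\beta\le x^\top y\le x_+^\top\Gamma^{-1}q_++q_-^\top y_-\le Ca(a+|y|).$$
It follows that $|x|,|y|\le Ca$, that is,
$$|p(0)|\le Ce^{\rho T}S,\qquad|z(0)|\le C\rho e^{-\rho T}S.\tag{12}$$

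*Step 5: the values at all times.* On the minus space, (11) and (12) give $\omega(t)|z_-(t)|\le C\rho S$. Integrating $p$ backward from $T$ then gives
$$\frac{|p_-(t)|}{\omega(t)}\le1+\int_t^T\frac{2|z_-|+|h|}\omega\,ds\le CS,$$
because $\int_0^T\omega^{-2}\le1/(2\rho)$.

For the plus space, put $u=e^{-2\Sigma T}\Lambda_Tz(T)$ and rewrite (11) as
$$z(t)=e^{\Sigma(T+t)}\Lambda_T^{-1}u-\int_t^Te^{-\Sigma(s-t)}f\,ds,\tag{13}$$
$$p(t)=e^{\Sigma(T-t)}\Lambda_t\Lambda_T^{-1}u+e^{-\Sigma t}p(0)+\int_0^te^{-\Sigma(t-s)}h\,ds-\int_0^Te^{-\Sigma(t+s)}\Lambda_{\min(s,t)}f\,ds.\tag{14}$$
On this space, the last three terms of (14) have norm at most $C\omega(t)S$. Here we use (12), and the fact that the multiplier of $f$ is at most $1/\sigma\le1/\rho$. Taking $t=T$ shows $|u_+|\le CS$.

The multiplier of $u_+$ in (14) is at most $2$, by (8). Its multiplier in (13) is at most $2\varphi(t)/\omega(t)$, by (8) and (9). The plus part of the integral in (13) is at most $\rho S/\omega(t)$. Altogether $K\le CS$, and so $K,S\le C$.

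*Step 6: proof of (c) and (a).* Both flows have the same $\rho$. When (10) is inserted in (6), the exponential weights cancel:
$$\|X(T)-\widetilde X(T)\|_{(r)}\le C\int_0^T\varphi(t)\|E(t)-\widetilde E(t)\|_{(r)}\,dt.$$
Now (7) and $\rho\le L/T$ give (c).

For (a), we bound $z(T)-\Sigma v$. Its minus part is at most $C\rho$, by Step 5. The identity $e^{2\Sigma T}\Lambda_T^{-1}=\Sigma+\Lambda_T^{-1}$ shows that its plus part is
$$\Lambda_T^{-1}v_++e^{2\Sigma T}\Lambda_T^{-1}(u-v)_+.$$
The first term is at most $\alpha\le\rho$. In the second, the multiplier is at most $2\sigma$, and $u-v$ is given by (14) at $t=T$. By (7)–(10) and (12), this term is at most
$$2\rho e^{-\rho T}|p(0)|+2\int_0^T\frac{\varphi|h|}\omega+2\int_0^T|f|\le C\rho.$$
Thus $\|X(T)-X^\star\|\le C\rho\le CL/T$. ∎

**From the flow to the iterations.** As in Wind's perturbed gradient flow [9], we absorb the discretization error into $E$. Given symmetric matrices $N_i$, consider
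$$X_{i+1}=(I-\eta G_i)X_i(I-\eta G_i),\qquad G_i=X_i-X^\star+N_i.\tag{15}$$

**Lemma 2.** *There is $c_1=c_1(\beta)>0$ with the following property. Suppose that $\alpha\tau_j\le\theta\le\theta_0$, that $\eta\le c_1\theta/L^2$, and that $\tau_i\|N_i\|\le\theta/(4L)$ for $i<j$. Then $X_j$ satisfies (a) and (b) of Lemma 1, with $1+T=\tau_j$. Two such sequences with the same $X_0$ satisfy*
$$\tau_j\|X_j-\widetilde X_j\|_{(r)}\le CL^2\max_{i<j}\tau_i\|N_i-\widetilde N_i\|_{(r)}.$$

*Proof.* We use induction on $j$; the case $j=0$ is immediate. For $i<j$, the induction hypothesis gives $\|X_i\|\le2$ and $\|G_i\|\le\min(4,CL/\tau_i)$.

For $t=i\eta+s$ with $0\le s\le\eta$, set $X(t)=(I-sG_i)X_i(I-sG_i)$. This path solves (4) with
$$E(t)=-N_i+D(t),\qquad D(t)=X(t)-X_i-sG_i^2(I-sG_i)^{-1}.$$
We have $\|D(t)\|\le C\eta\|G_i\|$ and $1+t\le2\tau_i$. Therefore
$$(1+t)\|E(t)\|\le\theta/(2L)+C\eta L\le\theta/L,$$
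and Lemma 1 applies at $T=j\eta$.

Each term of $D(t)$ is $s$ times a product of bounded factors. Changing one factor at a time gives
$$\|D(t)-\widetilde D(t)\|_{(r)}\le C\eta\big(\|X_i-\widetilde X_i\|_{(r)}+\|N_i-\widetilde N_i\|_{(r)}\big).$$
Let $d=\max_{i\le j}\tau_i\|X_i-\widetilde X_i\|_{(r)}$, and let $\xi$ be the maximum in the statement. Lemma 1(c) gives $d\le CL^2(\xi+\eta d)$. For small $c_1$, the last term can be absorbed. ∎

**Gaussian sensing maps and their properties.** We recall two standard bounds [20]. Let $H$ be an $a\times d$ matrix with i.i.d. standard normal entries.

- If $a\le d$, its singular values lie in $[\sqrt d-\sqrt a-t,\sqrt d+\sqrt a+t]$ with probability at least $1-2e^{-t^2/2}$.
- For a subset $\mathcal T$ of the unit ball, $\sup_{x\in\mathcal T}|Hx|\le\sqrt a+w(\mathcal T)+t$ with probability at least $1-e^{-t^2/2}$. Here $w(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle$ for a standard Gaussian vector $g$.

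We also use the restricted isometry property [5, 20]. If $\delta\le1/2$ and $m\ge Crn/\delta^2$, then with probability at least $1-2e^{-n}$,
$$\big|\,|\mathcal AZ|^2-\|Z\|_F^2\,\big|\le\delta\|Z\|_F^2\quad\text{for all symmetric $Z$ of rank at most }2r.\tag{16}$$

Put $\mathcal H=\mathcal A^*\mathcal A-\mathrm{Id}$. By polarization, (16) gives $\|\mathcal HZ\|_{(r)}\le\delta\|Z\|_F$ when $Z$ has rank at most $r$.

Now let $Z$ be symmetric with $\sigma_{2r+1}(Z)\le4\beta\alpha$. Split it spectrally into two pieces of rank at most $r$ and at most $n$ rank-one pieces. This gives
$$\max\Big\{\delta^{-1}\|\mathcal HZ\|_{(r)},\ \tfrac12|\mathcal AZ|,\ \|Z\|_F\Big\}\le2\|Z\|_{(r)}+4\beta n\alpha.\tag{17}$$
In particular, (17) applies to the difference of two PSD matrices that each have $\sigma_{r+1}\le4\beta\alpha$.

**Decoupling the iterates from the measurements.** The algorithm (2) is the recursion (15) with $N_i=\mathcal H(X_i-X^\star)-\mathcal A^*\varepsilon$. It remains to bound these matrices.

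**Lemma 3.** *Let $\theta\le\theta_0$ and $\delta=c_2\theta/L^2$, for a small $c_2=c_2(\beta)$. Suppose that $\alpha\ge e^{-n}$, that $e^{-n}\le\eta\le c_1\theta/L^2$, and that $m\ge Crn/\delta^2$. With probability at least $1-4e^{-n}$, property (16) holds and*
$$\tau_j\|N_j\|\le\frac\theta{4L}\qquad\text{whenever}\quad n\alpha\tau_j\le\theta\quad\text{and}\quad\zeta\tau_j\le\delta L.$$

*Proof.* Let $\mathcal V$ be a $1/4$-net of the unit sphere with at most $9^n$ points. Every symmetric $N$ satisfies $\|N\|\le2\max_{w\in\mathcal V}|w^\top Nw|$.

For $w\in\mathcal V$, put $W=ww^\top$ and $\Pi Z=Z-\langle W,Z\rangle W$. Following [6], define a virtual sequence $X_i^w$ by running (15) from $X_0$ with
$$N_i^w=\Pi\big(\mathcal H\Pi\Delta_i^w-\mathcal A^*\varepsilon\big),\qquad\Delta_i^w=X_i^w-X^\star.$$
This sequence depends on $\mathcal A$ only through $\mathcal A\Pi$. It is therefore independent of $\mathcal AW\sim\mathcal N(0,I/m)$.

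Define $\gamma_i^w=\langle\mathcal AW,\mathcal A\Pi\Delta_i^w-\varepsilon\rangle$. Conditionally on $\mathcal A\Pi$, the bound
$$|\gamma_i^w|\le4\sqrt{n/m}\;|\mathcal A\Pi\Delta_i^w-\varepsilon|\tag{18}$$
fails with probability at most $2e^{-8n}$. At most $1/(\alpha\eta)\le e^{2n}$ indices are relevant. Hence (16) and all instances of (18) hold with the stated probability. We work on this event.

Direct subtraction gives
$$N_i-N_i^w=\mathcal H(X_i-X_i^w)+\langle W,\Delta_i^w\rangle\,\mathcal HW+\gamma_i^wW.\tag{19}$$
Set $\xi_i=\tau_i\max_w\|N_i-N_i^w\|_{(r)}$. Since $w^\top N_i^ww=0$, the net inequality gives
$$\tau_i\|N_i\|\le2\xi_i,\qquad\tau_i\|N_i^w\|\le3\xi_i.$$

We prove $\xi_j\le\theta/(12L)$ by induction. If this holds for all $i<j$, then Lemma 2 applies to the true sequence and to every virtual one. It bounds their $(r+1)$-st eigenvalues at step $j$ by $4\beta\alpha$, and gives
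$$\|\Delta_j^w\|\le CL/\tau_j,\qquad\|X_j-X_j^w\|_{(r)}\le CL/\tau_j.$$
By (17), $n\alpha\tau_j\le1$ and $\|\mathcal HW\|_{(r)}\le\delta$, the first two terms of (19) have $(r)$-norm at most $C\delta L/\tau_j$. Moreover,
$$|\mathcal A\Pi\Delta_j^w|\le|\mathcal A\Delta_j^w|+2\|\Delta_j^w\|\le C\sqrt r\,L/\tau_j.$$
Thus (18) gives
$$|\gamma_j^w|\le C\sqrt{rn/m}\,L/\tau_j+4\zeta\le C\delta L/\tau_j.$$
We conclude that $\xi_j\le C\delta L$, which is at most $\theta/(12L)$ for small $c_2$. ∎

*Proof of Theorem 1.* Apply Lemmas 3 and 2 with $\theta=\theta_0$. They give the spectral bound and the bound on $\sigma_{r+1}$. The Frobenius bound follows from (17). ∎

## 4 Behavior of the iterates without early stopping

Theorem 1 covers a finite time window. We now show that the residual becomes small within that window, and that the entire remaining trajectory is short. The last part is a path-length argument under a Polyak–Łojasiewicz inequality, as in [21].

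Use Lemma 3 with a constant $\theta\le\min(\theta_0,1/20)$, which will be fixed at the end. The constants in Theorem 2 are chosen after $\theta$. We may thus assume that $n\alpha$ is small and that $m\le\theta^2n^2$, so $r\le\theta^2n$. Put $\nu=n/\sqrt m$, and note that $1/\theta\le\nu\le\sqrt n$.

### 4.1 Two preliminary estimates

**The range of $\mathcal A^*$ is spread out.** With probability at least $1-Ce^{-cn}$,
$$\|\mathcal A\|\le2\nu,\qquad|\mathcal AX_0|\le2\|X_0\|_F,\qquad\|\mathcal A^*(y)Q\|_F\ge\nu|y|/5.\tag{20}$$
The last bound holds for all $y$ and all orthogonal projections $Q$ of corank at most $n/50$.

Indeed, $\sqrt m\,\mathcal A$ is a standard Gaussian matrix of size $m\times n(n+1)/2$. Taking $t=n/20$ in the singular value bound gives the first claim, and also $\|\mathcal A^*y\|_F\ge0.6\nu|y|$. The second claim is a chi-square tail bound.

For the third, let $\mathcal T$ consist of the symmetric parts of matrices with rank at most $n/50$ and Frobenius norm at most $1$. Then $w(\mathcal T)\le2\sqrt n\sqrt{n/50}<0.3n$. Therefore
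$$\|\mathcal A^*(y)(I-Q)\|_F\le|y|\sup_{Z\in\mathcal T}|\mathcal AZ|\le0.4\nu|y|,$$
and the triangle inequality finishes the proof of (20).

**Descent.** Write $R_i=|\mathcal AX_i-b|$ and $F_i=G_iU_i$. Suppose that
$$\|U_i\|\le2,\qquad\sum_{j>r}\sigma_j(U_i)^2\le1,\qquad\|G_i\|\le4.\tag{21}$$
With $B=(I-\eta G_i/2)U_i$, we have $X_{i+1}-X_i=-\eta(F_iB^\top+BF_i^\top)$. The matrix $B$ is the sum of a matrix of rank at most $r$ and bounded spectral norm, and a matrix of bounded Frobenius norm.

Apply (16) to the first part, and its consequence $|\mathcal AZ|\le2\|Z\|_*$ to the second. This gives $|\mathcal A(X_{i+1}-X_i)|\le C\eta\|F_i\|_F$. Expanding the square,
$$R_{i+1}^2\le R_i^2-(4\eta-C\eta^2)\|F_i\|_F^2\le R_i^2-\eta\|F_i\|_F^2.\tag{22}$$
By Lemmas 2 and 3, condition (21) holds throughout the window $n\alpha\tau_i\le\theta$.

### 4.2 Reaching a small residual

Let $Q_i$ project on $r$ leading eigenvectors of $X_i$. Put
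$$Y_i=(I-Q_i)X_i,\qquad D_i=Q_iX_i-X^\star,$$
so that $X_i-X^\star=D_i+Y_i$.

Within the window, Lemma 2 gives $\|Y_i-X_0\|\le C\alpha$ and $\sigma_{3r+1}(Y_i-X_0)\le C\theta\alpha$. Hence $\|Y_i-X_0\|_F\le C\theta\alpha\sqrt n$. By (20) and $\theta\nu\ge1$,
$$|\mathcal AY_i|\le R_*/4,\qquad R_*:=C_1\theta\nu\alpha\sqrt n,\tag{23}$$
where $C_1\ge1$ does not depend on $\theta$. Note that $\alpha\le R_*\le Cn\alpha$.

Once $\tau_i\ge CL/\mu$, we have $\|X_i-X^\star\|\le\mu/100$. Thus $\sigma_r(X_i)\ge\mu/2$ and $\|D_i\|\le\mu/50$. Define
$$J=(I-Q_i)X^\star(I-Q_i)=(I-Q_i)D_i(X^\star)^\dagger D_i(I-Q_i).$$
This matrix has rank at most $r$, and $\|J\|_F\le\|D_i\|_F/50$.

Suppose that $R_i\ge R_*$. Then (16) and (23) give $\|D_i\|_F\le2R_i$. It follows that
$$\langle G_i,D_i+J\rangle\ge R_i^2-R_i\big(|\mathcal AY_i|+|\mathcal AJ|\big)\ge R_i^2/2.$$
The matrix $D_i+J$ is $D_i$ with its diagonal block on the range of $I-Q_i$ removed. The left side is therefore at most $\sqrt2\,\|G_iQ_i\|_F\|D_i\|_F$. We obtain $\|G_iQ_i\|_F\ge R_i/6$, and hence
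$$\|F_i\|_F^2\ge\mu R_i^2/72.$$

By (22), $R_i^2$ contracts by the factor $1-\eta\mu/72$ until $R_i\le R_*$. At the start of this phase, $R_i\le C\sqrt n$ by (17). Thus some index $i_0$ with $\tau_{i_0}\le CL/\mu$ has $R_{i_0}\le R_*$. The assumption $\alpha\le c\mu/(nL)$ places this whole phase inside the window.

### 4.3 Convergence to a nearby interpolant

Take $\theta$ small enough that $\sigma_{2r+1}(X_{i_0}-X_0)\le\alpha/2$. By flatness, at most $n/100+2r\le3n/200$ eigenvalues of $X_{i_0}$ are below $\alpha/2$. Consider the ball
$$\mathcal B=\big\{U:\|U-U_{i_0}\|_F\le\sqrt{n\alpha}/100\big\}.$$

By Mirsky's inequality, the vector of singular values is $1$-Lipschitz in the Frobenius norm. So, within $\mathcal B$, at most $n/400$ singular values move by more than $\sqrt\alpha/5$. For every $U\in\mathcal B$, all but $n/50$ eigenvalues of $UU^\top$ are therefore at least $\alpha/4$. The same inequality gives
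$$\sum_{j>r}\sigma_j(U)^2\le Cn\alpha.\tag{24}$$

Suppose that $U_i\in\mathcal B$ and $R_i\le R_*$. Since $\|G_i\|\le2R_i$ by (16), condition (21) holds. Also, (20) gives
$$\|F_i\|_F\ge\nu\sqrt\alpha\,R_i/10.\tag{25}$$
Combining (22) and (25) shows that $R_{i+1}\le R_i$ and
$$\|U_{i+1}-U_i\|_F\le\frac{20(R_i-R_{i+1})}{\nu\sqrt\alpha}.$$
These bounds telescope to at most $20R_*/(\nu\sqrt\alpha)=20C_1\theta\sqrt{n\alpha}$.

Fix $\theta\le1/(2000C_1)$. By induction, the iterates never leave $\mathcal B$. Their path has finite length, so they converge. By (22) and (25), $R_i\to0$.

Finally, $Y_i\succeq0$, so (24) says that $\|Y_i\|_*\le Cn\alpha$. For every $i\ge i_0$, (16) now gives
$$\|X_i-X^\star\|_F\le\sqrt2\,\big(R_i+2\|Y_i\|_*\big)+\|Y_i\|_*\le Cn\alpha.$$
This proves Theorem 2. ∎

**Remark 1.** The limit has at least $0.98n$ eigenvalues of size at least $\alpha/4$, so its distance from $X^\star$ is at least $c\alpha\sqrt n$. The linear dependence on $\alpha$ in Theorem 2 is therefore sharp. The sample size is optimal up to the factor $L^4$, since rank-$r$ PSD matrices have $\Theta(rn)$ degrees of freedom.

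## 5 Conclusion

For Gaussian matrix sensing, unregularized gradient descent on a full-size factor needs the same number of measurements as nuclear norm minimization, up to logarithms. Neither the second factor of $r$ nor the powers of $\kappa$ in earlier bounds are intrinsic.

Our sample bound grows with $\log(1/\alpha)$, so it does not cover the limit $\alpha\to0$ at fixed $m$. It also does not cover factors with $k\ll n$ columns, or non-Gaussian sensing maps. Lemma 1 is deterministic and may be useful for the latter.
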